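\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\problem}[1]{\medskip\noindent\fbox{\textbf{Problem (#1)}}\ }
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Equivalence Theorem\\
for a Mixed Linear Quadratic Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-stage stochastic linear quadratic problem is studied, in which one
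chooses both a control and the stopping time that separates the stages.
The coefficients are bounded and adapted to a Brownian filtration, the
control is unconstrained, the state weights are nonnegative, and the
control weights are uniformly positive. Huang, Li and Yong showed that any
optimal pair consists of a feedback given by two stochastic Riccati
equations and a solution of an optimal time problem. Their proof rests on
Tang's theorem that such equations are solvable. We give a short
self-contained proof of both results. The optimal feedback is constructed
first, from the Pythagorean theorem and one weak limit. The Riccati
equation then follows from It\^o's formula.
\end{abstract}

\section{Preliminaries and Statement of the Problem}

Fix $T>0$ and a one-dimensional Brownian motion $W$ on a complete
probability space $(\Omega,\cF,\mathbb P)$. Its augmented filtration is
$\F=\{\cF_t\}$, and $\E_t=\E[\,\cdot\,|\cF_t]$. Processes are progressively
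measurable unless we say otherwise. Matrices carry the inner product
$\ip{M}{M'}=\tr(M^\top M')$, and $c$ denotes a deterministic constant that
may change from line to line. Let $\cU=L^2_\F(0,T;\R^m)$, and let $\cT$ be
the set of stopping times with values in $[0,T]$. A choice of
$(u,\tau)\in\cU\times\cT$ determines states $X_1$ in $\R^{n_1}$ and $X$ in
$\R^n$ through
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX_1=(A_1X_1+B_1u)\,dt+(C_1X_1+D_1u)\,dW, && t\in[0,\tau],\\
&dX=(AX+Bu)\,dt+(CX+Du)\,dW, && t\in[\tau,T],\\
&X_1(0)=x_1,\qquad X(\tau)=K(\tau)X_1(\tau),
\end{aligned}\right.
\end{equation}
and incurs the cost
\begin{equation}\label{cost}
\begin{aligned}
J(x_1;u,\tau)=\frac12\E\Big\{&\int_0^\tau\big[\ip{Q_1X_1}{X_1}+\ip{R_1u}{u}\big]dt
 +\ip{G_1(\tau)X_1(\tau)}{X_1(\tau)}\\
&+\int_\tau^T\big[\ip{QX}{X}+\ip{Ru}{u}\big]dt+\ip{GX(T)}{X(T)}\Big\}.
\end{aligned}
\end{equation}
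We assume the following throughout.

\medskip\noindent\textbf{(H)}
The matrix processes $A,B,C,D,Q,R$, $A_1,B_1,C_1,D_1,Q_1,R_1$, $G_1$ and $K$
are bounded, and $G$ is a bounded $\cF_T$-measurable matrix. The weights
are symmetric, with $Q,Q_1,G,G_1\ge0$ and $R,R_1\ge\delta I$ for a constant
$\delta>0$.

\problem{MLQ} Given $x_1\in\R^{n_1}$, minimize $J(x_1;u,\tau)$ over
$(u,\tau)\in\cU\times\cT$.

\medskip
This \emph{mixed linear quadratic} problem is due to Huang, Li and Yong
\cite{HLY}. Their main result, \cite[Theorem 4.1]{HLY}, reduces it to two
stochastic Riccati equations and a minimization over $\tau$ alone. It is
Theorem \ref{main} below.

\begin{remark}
Hypothesis (H3.1) of \cite{HLY} also asks that $G_1$ and $K$ be continuous
as maps from $[0,T]$ to $L^\infty(\Omega)$. They then have bounded
continuous versions, so (H) holds. A closed convex control set appears at
the start of \cite{HLY}, but the Riccati results there use the
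unconstrained stationarity condition and concern the control set $\R^m$.
They fail for general sets. For instance, take the set $\{u_0\}$ with
$u_0\ne0$, zero state weights, and $R=R_1=I$. The Riccati solutions vanish,
while every admissible pair costs $T|u_0|^2/2$.
\end{remark}

Some comments will place our proof among the existing ones.

\begin{itemize}
\item In \cite{HLY} the Riccati equations are derived from a maximum
principle, their solvability is quoted from Tang \cite{T03}, and squares
are completed. The quoted step carries the difficulty. The equations are
matrix-valued backward equations with quadratic growth in the martingale
integrand, and their solvability was a long-standing question of Bismut
\cite{B}.

\item We know of two routes to that step. Tang \cite{T03} solves the
stochastic Hamiltonian system and shows that its forward matrix never
becomes singular. Sun, Xiong and Yong \cite{SXY} obtain this invertibility,
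also for indefinite weights, by a stopping time argument based on the
regularity of the value matrix. The second route, Tang \cite{T15}, uses
dynamic programming and the Doob--Meyer decomposition to make the value
matrix a semimartingale, and then identifies its finite variation part
through an inverse flow. Recent work on jumps \cite{DWXZ} and on degenerate
costs \cite{ZYM} develops the second route.

\item We construct the feedback before any value matrix or Riccati equation
appears. Forbidding control before time $s$ gives a decreasing family of
Hilbert spaces, so the corresponding optimizers have orthogonal increments
in $s$. This bounds sampled feedback gains uniformly in the mesh, and a weak
limit is an exact gain. The optimal state matrix then solves a homogeneous
linear equation, so it is invertible on all of $[0,T]$. No maximum
principle, existence theory for backward equations, first singular time,
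regularization of the value matrix, or Doob--Meyer decomposition is needed.

\item To our knowledge this construction (Theorem \ref{gain}) is new, and
it is the only step for which we claim novelty. Hilbert space methods for
the open-loop problem are classical \cite{B,SXY}, as are nested projections
in causal control \cite{DST}. Discretizing and taking a weak limit is the
pattern of Rao's proof of the Doob--Meyer theorem \cite{Rao}; see also
\cite{BSV}. Comparison with the uncontrolled flow and the localized
completion of squares (Lemma \ref{squares}) are in \cite{T15}. The passage
from an invertible optimal flow to the Riccati equation adapts \cite{T03}.
L\"u, Wang and Zhang \cite{LWZ} also pass from a feedback to the Riccati
equation, but they assume that an optimal gain exists in
$L^\infty(\Omega;L^2(0,T))$.
\end{itemize}

Besides It\^o calculus and elementary Hilbert space theory, we use three
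textbook facts; see \cite[Chapters IV and V]{P} and \cite[Chapter 1]{YZ}.
Here $\rho\in\cT$.

\begin{itemize}
\item[(F1)] If $\int_0^T(|\alpha|+|\beta|^2)dt<\infty$ a.s., then
$dX=\alpha X\,dt+\beta X\,dW$ has a unique continuous solution on $[\rho,T]$
for each $\cF_\rho$-measurable initial value. The matrix solution with
$X(0)=I$ is invertible at all times, and its inverse is an It\^o process.
(Solve $dZ=Z(\beta^2-\alpha)dt-Z\beta\,dW$ with $Z(0)=I$; then $d(ZX)=0$.)

\item[(F2)] For bounded $A,B,C,D$, a square integrable control $u$, and a
square integrable $\cF_\rho$-measurable initial value $X(\rho)$, the equation
\begin{equation}\label{one}
dX=(AX+Bu)\,dt+(CX+Du)\,dW
\end{equation}
has a unique continuous solution on $[\rho,T]$, and
\[
\E_\rho\sup_{\rho\le t\le T}|X(t)|^2
\le c\Big(|X(\rho)|^2+\E_\rho\int_\rho^T|u|^2dt\Big).
\]

\item[(F3)] Every $\F$-martingale has a continuous version of the form
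$M(0)+\int_0^\cdot Z\,dW$, where $\int_0^T|Z|^2dt<\infty$ a.s.
\end{itemize}

Section 2 constructs the feedback for a single stage. Section 3 solves the
Riccati equations and the problem with $\tau$ fixed. Section 4 deduces the
equivalence theorem.

\section{One-Stage Optimal Feedback Problem}

To treat all initial states at once, we let \eqref{one} act on matrices. A
\emph{pair} $a=(X,U)$ consists of a control
$U\in L^2_\F(0,T;\R^{m\times n})$ and an $\R^{n\times n}$-valued solution $X$
of \eqref{one} on $[0,T]$ with that control. For pairs $a=(X,U)$ and
$b=(Y,V)$, and for $s\in[0,T]$, put
\[
[a,b]_s=\E_s\Big[X(T)^\top GY(T)+\int_s^T\big(X^\top QY+U^\top RV\big)dt\Big],
\qquad (a\,|\,b)=\tr\,[a,b]_0 .
\]
Thus $[b,a]_s=[a,b]_s^\top$ and $[a,a]_s\ge0$. With $\|a\|^2=(a\,|\,a)$,
\begin{equation}\label{coercive}
\|a\|^2\ge\delta\,\E\int_0^T|U|^2dt.
\end{equation}
Orthogonality will refer to $(\cdot\,|\,\cdot)$. Let $\phi=(\Phi,0)$ be the
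uncontrolled pair with $\Phi(0)=I$. By (F1), $\Phi^{-1}$ exists and is
continuous.

Let $\cH_s$ be the space of pairs that vanish on $[0,s]$. These spaces
decrease as $s$ grows. By \eqref{coercive} and (F2), the norm $\|\cdot\|$ on
$\cH_s$ is equivalent to the $L^2$ norm of the control, so $\cH_s$ is a
Hilbert space. Subtract from $\phi$ the element of $\cH_s$ that represents
the bounded functional $(\phi\,|\,\cdot)$. This gives a pair $a^s=(X^s,U^s)$
with
\begin{equation}\label{as}
a^s=\phi\ \text{ on }[0,s],\qquad a^s\perp\cH_s .
\end{equation}
In words, $a^s$ waits until time $s$ and acts optimally afterwards.

The first lemma is the conditional form of orthogonality.

\begin{lemma}\label{orth}
Let $a=(X,U)$ and $b=(Y,V)$ be pairs. Suppose that $a\perp\cH_s$ and that
$Y(s)=X(s)\eta$ for an $\cF_s$-measurable $n\times n$ matrix $\eta$. Then
\begin{equation}\label{cond}
[a,b]_s=[a,a]_s\,\eta,\qquad \eta^\top[a,a]_s\,\eta\le[b,b]_s .
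\end{equation}
If also $b\perp\cH_s$, then $V=U\eta$ a.e.\ on $[s,T]\times\Omega$.
\end{lemma}

\begin{proof}
Let $\kappa=(1+|\eta|)^{-1}$. Set $e=\kappa(b-a\eta)$ on $[s,T]$ and $e=0$
before $s$. The factors $\kappa$ and $\kappa\eta$ are bounded and
$\cF_s$-measurable, and the state of $e$ vanishes at $s$. Hence $e\in\cH_s$.
Likewise $e\zeta\in\cH_s$ for every bounded $\cF_s$-measurable $n\times n$
matrix $\zeta$, so
\[
0=(a\,|\,e\zeta)=\E\tr\big([a,e]_s\,\zeta\big).
\]
Thus $[a,e]_s=0$, which is the equality in \eqref{cond}. The inequality
follows from
\[
0\le[e,e]_s=\kappa[b,e]_s=\kappa^2\big([b,b]_s-\eta^\top[a,a]_s\,\eta\big).
\]
If $b\perp\cH_s$, then $[b,e]_s=0$ by the same argument. So $\|e\|=0$, and
the control of $e$ vanishes by \eqref{coercive}.
\end{proof}

Now comes the central step.

\begin{theorem}\label{gain}
Under {\rm(H)} there is an $\R^{m\times n}$-valued process $\Theta$ such that
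$\int_0^T|\Theta|^2dt<\infty$ a.s.\ and $U^0=\Theta X^0$. In particular,
$X^0$ is invertible on $[0,T]$ and its inverse is an It\^o process.
\end{theorem}

\begin{proof}
Let $H=\Phi^{-1}X^0$, a continuous process. For $k\ge1$ put $t_j=jT/k$ and
\[
\Xi_k(t)=U^{t_j}(t),\qquad H_k(t)=H(t_j),\qquad
t\in[t_j,t_{j+1}),\quad 0\le j<k.
\]
Both $a^s$ and $a^0$ are orthogonal to $\cH_s$, and $X^0(s)=X^s(s)H(s)$ by
\eqref{as}. The last assertion of Lemma \ref{orth}, used at each $s=t_j$,
gives
\begin{equation}\label{sampled}
U^0=\Xi_kH_k .
\end{equation}
The increment $a^{t_{j+1}}-a^{t_j}$ lies in $\cH_{t_j}$, so it is orthogonal
to $a^{t_j}$. Its control on $[t_j,t_{j+1})$ is $-\Xi_k$. By
\eqref{coercive} and the Pythagorean theorem,
\[
\delta\,\E\int_0^T|\Xi_k|^2dt\le\sum_{j<k}\|a^{t_{j+1}}-a^{t_j}\|^2
=\sum_{j<k}\big(\|a^{t_{j+1}}\|^2-\|a^{t_j}\|^2\big)\le\|\phi\|^2 .
\]
So a subsequence of $(\Xi_k)$ converges weakly in $L^2([0,T]\times\Omega)$.
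Its limit $\Xi$ belongs to the closed subspace $L^2_\F(0,T;\R^{m\times n})$.

To pass to the limit in \eqref{sampled}, let $\kappa=(1+\max_t|H(t)|)^{-1}$.
Take any $Z\in L^2([0,T]\times\Omega;\R^{m\times n})$, adapted or not. By
dominated convergence, $\kappa ZH_k^\top\to\kappa ZH^\top$ strongly in $L^2$.
Along the subsequence, therefore,
\[
\E\int_0^T\ip{\kappa U^0}{Z}dt=\E\int_0^T\ip{\Xi_k}{\kappa ZH_k^\top}dt
\longrightarrow\E\int_0^T\ip{\kappa\,\Xi H}{Z}dt .
\]
Hence $U^0=\Xi H=\Theta X^0$ with $\Theta=\Xi\Phi^{-1}$. The paths of
$\Theta$ are square integrable because $\Phi^{-1}$ is continuous. Finally,
\[
dX^0=(A+B\Theta)X^0dt+(C+D\Theta)X^0dW,\qquad X^0(0)=I,
\]
and (F1) applies.
\end{proof}

\section{Riccati Equations and the Random-Duration Problem}

Freezing the stopping time gives the \emph{random-duration linear quadratic}
problem of \cite{HLY}.

\problem{RLQ} Given $x_1\in\R^{n_1}$ and $\tau\in\cT$, minimize
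$J(x_1;u,\tau)$ over $u\in\cU$.

\medskip
For symmetric $n\times n$ processes $P$ and $\Lambda$, abbreviate
\begin{equation}\label{LSN}
\begin{aligned}
L&=PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q,\\
S&=B^\top P+D^\top PC+D^\top\Lambda,\qquad N=R+D^\top PD .
\end{aligned}
\end{equation}
Define $L_1,S_1,N_1$ in the same way from symmetric $n_1\times n_1$
processes $P_1^\tau,\Lambda_1^\tau$ and the data $A_1,B_1,C_1,D_1,Q_1,R_1$.
The two Riccati equations are
\begin{equation}\label{ric}
dP=-(L-S^\top N^{-1}S)\,dt+\Lambda\,dW\quad\text{on }[0,T],\qquad P(T)=G,
\end{equation}
and
\begin{equation}\label{ric1}
\left\{\begin{aligned}
&dP_1^\tau=-(L_1-S_1^\top N_1^{-1}S_1)\,dt+\Lambda_1^\tau\,dW
 \quad\text{on }[0,\tau],\\
&P_1^\tau(\tau)=G^\tau:=K(\tau)^\top P(\tau)K(\tau)+G_1(\tau).
\end{aligned}\right.
\end{equation}
In a \emph{solution} of either equation, the first component is required to
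be continuous, bounded and nonnegative definite, and the second to have
square integrable paths. Then $N,N_1\ge\delta I$, and the gains
\begin{equation}\label{Psi}
\Psi=N^{-1}S,\qquad \Psi_1^\tau=N_1^{-1}S_1
\end{equation}
have square integrable paths.

One computation serves for existence, uniqueness and verification. Let $P$
be any symmetric It\^o process, with $dP=\Gamma\,dt+\Lambda\,dW$. Let $X$ and
$Y$ be vector or matrix solutions of \eqref{one} whose controls $U$ and $V$
have square integrable paths. The product rule gives
\begin{equation}\label{ito}
\begin{aligned}
&d(X^\top PY)+(X^\top QY+U^\top RV)\,dt\\
&\qquad=\big[X^\top(\Gamma+L)Y+X^\top S^\top V+U^\top SY+U^\top NV\big]dt+dM,
\end{aligned}
\end{equation}
where $M$ is a continuous local martingale.

\begin{lemma}\label{squares}
Let $(P,\Lambda)$ be a solution of \eqref{ric}, let $\rho\le\sigma$ belong to
$\cT$, and let $\xi\in L^2_{\cF_\rho}(\Omega;\R^n)$. For every $u\in\cU$, the
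solution of \eqref{one} with $X(\rho)=\xi$ satisfies
\begin{equation}\label{sq}
\begin{aligned}
&\E\Big\{\ip{P(\sigma)X(\sigma)}{X(\sigma)}
 +\int_\rho^\sigma\big[\ip{QX}{X}+\ip{Ru}{u}\big]dt\Big\}\\
&\qquad=\E\ip{P(\rho)\xi}{\xi}+\E\int_\rho^\sigma|N^{1/2}(u+\Psi X)|^2dt .
\end{aligned}
\end{equation}
Moreover, the feedback $u=-\Psi X$ determines a unique state on
$[\rho,\sigma]$ starting from $\xi$, and the resulting control satisfies
$\E\int_\rho^\sigma|u|^2dt<\infty$.
\end{lemma}

\begin{proof}
Take $Y=X$ and $U=V=u$ in \eqref{ito}. Since $\Gamma+L=S^\top N^{-1}S$, the
bracket equals $|N^{1/2}(u+\Psi X)|^2$. Localizing $M-M(\rho)$ gives
\eqref{sq} with $\sigma$ replaced by stopping times $\sigma_k$, where
$\rho\le\sigma_k\uparrow\sigma$. For $u\in\cU$, let $k\to\infty$. The first
term converges by (F2) and dominated convergence, and the integrals converge
monotonically.

The closed-loop state exists and is unique by (F1). The localized identity
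holds for it too, and gives
$\delta\,\E\int_\rho^{\sigma_k}|u|^2dt\le\E\ip{P(\rho)\xi}{\xi}$. Again let
$k\to\infty$.
\end{proof}

We can now prove Tang's theorem.

\begin{theorem}\label{tang}
Under {\rm(H)}, equation \eqref{ric} has exactly one solution.
\end{theorem}

\begin{proof}
\emph{Existence.} Write $a=(X,U)$ for $a^0$, so that $U=\Theta X$ and $X$ is
invertible by Theorem \ref{gain}. For every pair $b=(Y,V)$, the process
\begin{equation}\label{mart}
[a,b]_s+\int_0^s(X^\top QY+U^\top RV)\,dt,\qquad s\in[0,T],
\end{equation}
is a martingale by the definition of $[a,b]_s$. By (F3), we may take $[a,b]$
to be a continuous It\^o process. Hence
\[
P=(X^{-1})^\top[a,a]\,X^{-1}
\]
is a symmetric nonnegative It\^o process with $P(T)=G$. Write
$dP=\Gamma\,dt+\Lambda\,dW$.

Since $a\perp\cH_s$ for every $s$, we can use \eqref{cond} with
$\eta=X(s)^{-1}Y(s)$. It gives
\begin{equation}\label{two}
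[a,b]=X^\top PY,\qquad Y^\top PY\le[b,b],
\end{equation}
at each fixed time almost surely. The process $\Phi(\cdot)\Phi(s)^{-1}$ is
the uncontrolled state starting from $I$ at time $s$, so (F2) yields
$[\phi,\phi]_s\le c\,\Phi(s)^\top\Phi(s)$. The inequality in \eqref{two} with
$b=\phi$ now shows that $P(s)\le cI$. By continuity, this bound and the
equality in \eqref{two} hold at all times simultaneously.

Substitute $[a,b]=X^\top PY$ in the martingale \eqref{mart}. Its drift must
vanish. By \eqref{ito} and $U=\Theta X$, after cancelling $X^\top$ this reads
\[
(\Gamma+L+\Theta^\top S)\,Y+(S+N\Theta)^\top V=0\qquad\text{a.e.}
\]
The choice $b=\phi$ gives $\Gamma+L+\Theta^\top S=0$. Letting $V$ run through
a basis of constant matrices then gives $S+N\Theta=0$. Thus
$\Theta=-N^{-1}S$ and $\Gamma=-L+S^\top N^{-1}S$, which is \eqref{ric}.

\emph{Uniqueness.} For any solution, Lemma \ref{squares} on $[s,T]$ shows that
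$\E\ip{P(s)\xi}{\xi}$ is the minimum over $u\in\cU$ of the left side of
\eqref{sq}. As $P(T)=G$, this minimum does not depend on the solution.
Taking $\xi=x\mathbf 1_F$ with $x\in\R^n$ and $F\in\cF_s$ determines $P(s)$.
So $P$ is unique by continuity, and its martingale part determines $\Lambda$.
\end{proof}

\begin{corollary}\label{random}
Under {\rm(H)}, equation \eqref{ric1} has exactly one solution for each
$\tau\in\cT$. Lemma \ref{squares} holds for this solution and the first-stage
system on $[0,\tau]$.
\end{corollary}

\begin{proof}
Replace $A_1,B_1,C_1,D_1,Q_1$ by zero after $\tau$, keep $R_1$, and impose the
bounded nonnegative terminal value $G^\tau$ at time $T$. Theorem \ref{tang}
and Lemma \ref{squares} apply to these data. After $\tau$ the solution is
bounded and has no drift, so its value at $\tau$ is $\E_\tau G^\tau=G^\tau$.
Its restriction to $[0,\tau]$ therefore solves \eqref{ric1}. Conversely, any
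solution of \eqref{ric1}, continued by $(G^\tau,0)$, solves the equation on
$[0,T]$. This gives uniqueness.
\end{proof}

\begin{theorem}\label{rlq}
Assume {\rm(H)}, and let $x_1\in\R^{n_1}$ and $\tau\in\cT$. Inserting the
feedback
\begin{equation}\label{feedback}
u^\tau(t)=\begin{cases}
-\Psi_1^\tau(t)X_1(t),&t\in[0,\tau),\\
-\Psi(t)X(t),&t\in[\tau,T],
\end{cases}
\end{equation}
in \eqref{state} defines a control $u^\tau\in\cU$. It is the only solution of
Problem {\rm(RLQ)}, and
\[
J(x_1;u^\tau,\tau)=\tfrac12\ip{P_1^\tau(0)x_1}{x_1}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{squares} for the first stage, $u^\tau$ is well defined and
square integrable on $[0,\tau)$. Then $K(\tau)X_1(\tau)$ is square integrable
by (F2), and the lemma for the second stage gives $u^\tau\in\cU$.

For any $u\in\cU$, add the identities \eqref{sq} for the first stage on
$[0,\tau]$ and for the second stage on $[\tau,T]$. The terminal condition in
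\eqref{ric1} says that
\[
\ip{P_1^\tau(\tau)X_1(\tau)}{X_1(\tau)}
=\ip{G_1(\tau)X_1(\tau)}{X_1(\tau)}+\ip{P(\tau)X(\tau)}{X(\tau)}.
\]
So the terms containing $P(\tau)$ cancel, leaving
\[
\begin{aligned}
2J(x_1;u,\tau)=\ip{P_1^\tau(0)x_1}{x_1}
&+\E\int_0^\tau|N_1^{1/2}(u+\Psi_1^\tau X_1)|^2dt\\
&+\E\int_\tau^T|N^{1/2}(u+\Psi X)|^2dt .
\end{aligned}
\]
Both integrals vanish exactly when $u$ obeys the feedback law
\eqref{feedback}. By uniqueness of the closed-loop states, this means
$u=u^\tau$.
\end{proof}

\begin{remark}
The proofs above use no moments of $\Lambda$, but the usual ones come for
free. We have $\tr(PS^\top N^{-1}S)\ge0$ and
$2|\tr(PL)|\le c+\frac12|\Lambda|^2$. So It\^o's formula for $|P|^2$ gives
\[
\int_0^t|\Lambda|^2dr\le c-4\int_0^t\tr(P\Lambda)\,dW .
\]
Let $\theta$ be the first time the left side reaches $k$, or $T$ if it never
does. For $p\ge1$ put $y=\E(\int_0^\theta|\Lambda|^2dt)^p$. The
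Burkholder--Davis--Gundy inequality gives $y\le c_p(1+\sqrt y)$, uniformly in
$k$. Hence $\E(\int_0^T|\Lambda|^2dt)^p<\infty$, and likewise for
$\Lambda_1^\tau$. Our solutions thus lie in the class used in \cite{T03,T15}.
\end{remark}

\section{Equivalence of the Three Problems}

Only the choice of the stopping time remains. This is the \emph{optimal time}
problem of \cite{HLY}.

\problem{OT} Given $x_1\in\R^{n_1}$, minimize $\ip{P_1^\tau(0)x_1}{x_1}$ over
$\tau\in\cT$.

\medskip
The next statement contains \cite[Theorem 4.1]{HLY}, the solvability on which
it depends, and its converse. Like that theorem, it describes optimal pairs
and does not assert that an optimal time exists.

\begin{theorem}\label{main}
Assume {\rm(H)}. Then \eqref{ric} has a unique solution, and so does
\eqref{ric1} for every $\tau\in\cT$. For $x_1\in\R^{n_1}$, a pair
$(\bar u,\bar\tau)\in\cU\times\cT$ with states $\bar X_1,\bar X$ solves
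Problem {\rm(MLQ)} if and only if $\bar\tau$ solves Problem {\rm(OT)} and,
almost everywhere,
\begin{equation}\label{final}
\bar u(t)=\begin{cases}
-\Psi_1^{\bar\tau}(t)\bar X_1(t),&t\in[0,\bar\tau),\\
-\Psi(t)\bar X(t),&t\in[\bar\tau,T],
\end{cases}
\end{equation}
where, as in \eqref{Psi},
\[
\begin{aligned}
\Psi&=(R+D^\top PD)^{-1}\big(B^\top P+D^\top PC+D^\top\Lambda\big),\\
\Psi_1^{\bar\tau}&=(R_1+D_1^\top P_1^{\bar\tau}D_1)^{-1}
\big(B_1^\top P_1^{\bar\tau}+D_1^\top P_1^{\bar\tau}C_1
+D_1^\top\Lambda_1^{\bar\tau}\big).
\end{aligned}
\]
In that case
\[
J(x_1;\bar u,\bar\tau)=\tfrac12\ip{P_1^{\bar\tau}(0)x_1}{x_1}.
\]
\end{theorem}

\begin{proof}
Unique solvability is Theorem \ref{tang} and Corollary \ref{random}. By
Theorem \ref{rlq},
\[
J(x_1;\bar u,\bar\tau)\ \ge\ \tfrac12\ip{P_1^{\bar\tau}(0)x_1}{x_1}
\ \ge\ \inf_{\tau\in\cT}\tfrac12\ip{P_1^\tau(0)x_1}{x_1}
\ =\inf_{(u,\tau)\in\cU\times\cT}J(x_1;u,\tau).
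\]
The pair is optimal exactly when both inequalities are equalities. Equality
in the first means \eqref{final}, and equality in the second means that
$\bar\tau$ solves Problem (OT).
\end{proof}

\end{document}
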